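# A Variational-like Inequality for Multifunctions Whose Values Have a Homotopy Gap

Claude

*Autonomous unpublished manuscript*

We extend the existence theorem of Parida and Sen, on a compact convex set in $R^n$, to upper semicontinuous multifunctions with nonacyclic values. For given $n$ and $a\geqslant2$ there is an $N$, which we do not compute, such that the values may be any compact connected polyhedra with $|\pi_1|\leqslant a$ and $\pi_i=0$ for $a<i\leqslant N$. The groups $\pi_2,\dots,\pi_a$ are arbitrary. Coercive problems on unbounded sets and a complementarity problem are also treated.

## 1. INTRODUCTION

Let $S$ be a nonempty subset of $R^n$ and $C$ a Hausdorff space. For maps $M:S\times C\to R^n$ and $\eta:S\times S\to R^n$ and a multifunction $V$ from $S$ to $C$, the generalized variational-like inequality asks for $\bar x\in S$, $\bar y\in V(\bar x)$ with

$$\langle M(\bar x,\bar y),\eta(x,\bar x)\rangle\geqslant0\qquad\text{for all }x\in S.\tag{1}$$

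When $S$ is a closed convex cone and $S^*=\{\xi:\langle\xi,x\rangle\geqslant0\text{ for all }x\in S\}$, the associated complementarity problem asks for $x\in S$, $y\in V(x)$ with

$$M(x,y)\in S^*,\qquad\langle M(x,y),x\rangle=0.\tag{2}$$

Parida and Sen [1, Theorem 2] solved (1) under the following assumptions: $S$ is compact and convex, $M$ and $\eta$ are continuous, $\eta(x,x)=0$, the function $\langle M(x,y),\eta(\cdot,x)\rangle$ is quasiconvex, and $V$ is upper semicontinuous with compact convex values in a Euclidean space.

Yao [2] and Tian [3] added moving constraints. Later theorems allow acyclic maps and their composites (Park [4], Park and Chen [5]) or approachable maps (Latif and Ben-El-Mechaiekh [6]). For these classes the topological input is the Vietoris–Begle theorem, as in [7, 8], or approximation by continuous functions. Nonacyclic values have been admitted over sets of small dimension by Bourgin [9] and Connelly [10], and under stronger continuity assumptions by Miklaszewski [11]. Dydak and Kozlowski [12] extended the Vietoris–Begle theorem to fibres that are acyclic, over a range of degrees, for a generalized cohomology theory.

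Our main result, Theorem 3, shows that the homotopy groups of low degree, apart from $\pi_0$ and $\pi_1$, need not be restricted at all, provided that sufficiently many higher ones vanish. Together with Theorem 7 it gives the following statement.

*For all $n$ and $a\geqslant2$ there is an $N$ such that the theorem of Parida and Sen holds in $R^n$ when each $V(x)$ is either a compact set that is acyclic mod 2, or a compact connected polyhedron with*

$$|\pi_1(V(x))|\leqslant a,\qquad\pi_i(V(x))=0\quad\text{for }a<i\leqslant N.\tag{3}$$

The homotopy type of $V(x)$ may change freely with $x$, and every simply connected finite complex of dimension at most $a$ is a skeleton of a permitted value. Projective spaces of large dimension are also covered, as are Grassmannians of bounded rank and large dimension. Quasiconvexity is relaxed in the same way. The multifunctions so obtained need not be admissible or approachable, and the projection of the graph may annihilate the fundamental class for every coefficient group.

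There are some limitations. The number $N$ is not explicit, and it must grow with $n$ and $a$. Thus $S$ is finite-dimensional, as in [1], and the new examples have values of large dimension. We work at one prime, so the known results for rationally acyclic values are not all included.

The proof rests on Miller's solution of the Sullivan conjecture [13]. The passage from that theorem to spaces with finitely many homotopy groups goes back to Zabrodsky [14]. Its use to keep maps into spheres essential appears in the work of Dydak and Walsh [15] on cohomological dimension. What we add is a Vietoris-type theorem in which a single finite $N$ serves for all compact spaces and maps, and its application to (1).

This theorem is proved in Section 2. Sections 3 and 4 deal with (1) and (2). In Section 5 we describe permitted values, compare with earlier results, and determine exactly which vanishing conditions on the homotopy groups of polyhedral values suffice in $R^3$.

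## 2. A COINCIDENCE THEOREM

Compact spaces are Hausdorff, and maps in this section are continuous. Fix a prime $p$, an integer $a\geqslant2$, and a finite family $\mathcal G$ of compact Lie groups containing the trivial group. Finite groups count as compact Lie groups. We write $H^*$ for Čech cohomology with coefficients in $F_p$, and $\mathbb S^n$ for the $n$-sphere.

A *model* is a connected CW complex $P$ that has a map to a classifying space $BG$, $G\in\mathcal G$, whose homotopy fibre is simply connected and has $\pi_i=0$ for all $i>a$. For $N\geqslant0$, let $\mathcal Y_N$ be the class of nonempty compact spaces $Y$ that have a map $e:Y\to P$ to some model such that

$$e^*:H^i(P)\to H^i(Y)\quad\text{is bijective for }i\leqslant N.$$

These classes decrease as $N$ increases. Since a point is a model, each of them contains all compact spaces that are acyclic mod $p$, and in particular all nonempty compact convex sets.

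Let $n\geqslant2$. For pointed spaces, $\Sigma$ denotes reduced suspension and $[\ ,\ ]$ denotes pointed homotopy classes. We use three published results.

**(A)** (Bousfield and Kan [16].) The $p$-completion $X$ of $\mathbb S^n$ is the homotopy limit of a tower
$$\cdots\to X_2\to X_1\to X_0=K(F_p,n)$$
of simply connected pointed CW complexes. Each $X_m$ has finitely many nonzero homotopy groups, all finite $p$-groups. There are compatible maps $\mathbb S^n\to X_m$, and the one to $X_0$ represents a generator of $H^n(\mathbb S^n)$. (Take the $(n+m)$th Postnikov section of the $m$th stage of the Bousfield–Kan tower.) For a pointed CW complex $A$, the map $[A,X]\to\varprojlim[A,X_m]$ is surjective.

**(B)** (Miller [13].) If $\Lambda$ is a locally finite group, the space of pointed maps $B\Lambda\to\mathbb S^n$ is weakly contractible.

Since $B\Lambda$ is rationally acyclic, the arithmetic square [16, Chap. VI] identifies this mapping space with the product, over all primes, of the spaces of pointed maps into the completions of $\mathbb S^n$. Hence $[\Sigma^jB\Lambda,X]$ is trivial for all $j\geqslant0$.

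**(C)** (Friedlander and Mislin [17].) For each compact Lie group $G$ there are a locally finite group $\Lambda$ and a map $B\Lambda\to BG$ inducing an isomorphism in mod $p$ cohomology.

For the circle one may take $\Lambda=Z/p^\infty$. This case and the trivial case of finite groups are the only ones needed for (3).

Up to pointed homotopy equivalence, $X_m$ is obtained from a point by taking, finitely many times, the homotopy fibre of a map to some $K(F_p,i)$. Let $d_m$ be an upper bound for the degrees $i$ that occur.

For $m'\geqslant m$, we call a pointed space $A$ *$(m',m)$-null* if every pointed map $A\to X_{m'}$ becomes null-homotopic after composition with $X_{m'}\to X_m$. This property persists when $m'$ is increased.

A map from a compact space to $X_m$ has its image in a finite subcomplex, which is an absolute neighbourhood retract. Therefore homotopy extension is available for compact pairs as well as for CW pairs. For the same reason, a map on a compact space that is null-homotopic on a closed subset is null-homotopic on a neighbourhood of that subset.

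**LEMMA 1.** *Let all spaces be pointed, and either compact or CW complexes.*

(a) *Let $(A,A')$ be a compact pair or a CW pair. If $A'$ is $(m'',m')$-null and $A/A'$ is $(m',m)$-null, then $A$ is $(m'',m)$-null.*

(b) *A wedge of $(m',m)$-null spaces is $(m',m)$-null.*

(c) *If $A\to A'$ induces isomorphisms on $\tilde H^i$ for $i\leqslant d_m$, then $[A',X_m]\to[A,X_m]$ is bijective. In particular, $A$ is $(m,m)$-null if $\tilde H^i(A)=0$ for $i\leqslant d_m$.*

*Proof.* (a) A map $A\to X_{m''}$ becomes null-homotopic on $A'$ in $X_{m'}$. By homotopy extension it then factors, up to homotopy, through $A/A'$. Hence it becomes null-homotopic in $X_m$.

(b) Combine the pointed null-homotopies on the summands.

(c) The space $\operatorname{Map}_*(A,K(F_p,i))$ is a loop space, and its $k$th homotopy group is $\tilde H^{i-k}(A)$; see [18] for compact $A$. Thus
$$\operatorname{Map}_*(A',Z)\to\operatorname{Map}_*(A,Z)$$
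is a weak equivalence for $Z=K(F_p,i)$, $i\leqslant d_m$. Pointed mapping spaces commute with homotopy fibres, so the same holds for $Z=X_m$. ∎

A class $\mathcal A$ of pointed CW complexes is called *negligible* if, for all $m,j\geqslant0$, there is an $m'\geqslant m$ such that $\Sigma^jA$ is $(m',m)$-null for every $A\in\mathcal A$. It is essential here that $m'$ does not depend on $A$. Finite unions of negligible classes are negligible. So is $\Sigma\mathcal A=\{\Sigma A:A\in\mathcal A\}$ whenever $\mathcal A$ is.

**LEMMA 2.** *For each $k\geqslant0$, let $\mathcal A_k$ be a negligible class of $(k-1)$-connected complexes. Let $\mathcal B$ consist of the complexes $B$ that are unions of subcomplexes $*=B_{-1}\subset B_0\subset B_1\subset\cdots$, with $B_k/B_{k-1}$ homotopy equivalent to a wedge of members of $\mathcal A_k$. Then $\mathcal B$ is negligible.*

*Proof.* Fix $m,j$ and put $d=d_m$. By descending induction choose
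$$m=m_{d+1}\leqslant m_d\leqslant\cdots\leqslant m_0$$
so that $\Sigma^jA$ is $(m_k,m_{k+1})$-null for all $A\in\mathcal A_k$, $0\leqslant k\leqslant d$. By Lemma 1(b), the same holds for $\Sigma^j(B_k/B_{k-1})$.

The connectivity assumption shows that $B/B_d$ has no reduced homology in degrees at most $d$. Hence $\Sigma^j(B/B_d)$ is $(m,m)$-null by Lemma 1(c). Repeated use of Lemma 1(a) shows that $\Sigma^jB$ is $(m_0,m)$-null. The number $m_0$ does not depend on $B$. ∎

**LEMMA 3.** *The class of all $\Sigma P$, with $P$ a model, is negligible.*

*Proof.* We proceed in four steps.

*Step 1.* Let $G$ be a compact Lie group. The sets $[\Sigma^jBG,X_m]$ are finite, since $BG$ is of finite type. By (C) and Lemma 1(c), they agree with $[\Sigma^jB\Lambda,X_m]$. Their inverse limit is therefore trivial, by (A) and (B).

In a tower of finite sets, the images in a given term stabilize, and every element of the stable image comes from the inverse limit. So for large $m'$ the image of $[\Sigma^jBG,X_{m'}]$ in $[\Sigma^jBG,X_m]$ is trivial. Thus $\{BG\}$ is negligible. In particular, $\{K(Z,2)\}$ is negligible.

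*Step 2.* Let $\mathcal F$ be a class of connected complexes with $\Sigma\mathcal F$ negligible. Consider all fibration sequences $F\to E\to B$ with $F\in\mathcal F$ and $B$ connected. We may take them to be realizations of minimal Kan fibrations, so that they are trivial over each simplex.

Filter the mapping cone of $E\to B$ by the mapping cones of the restrictions over the skeleta of $B$. Up to homotopy, the $k$th quotient is a wedge of copies of $\Sigma^{k+1}F$, one for each $k$-cell of $B$. By Lemma 2, these mapping cones form a negligible class. This has two consequences.

(α) The bases $B$ for which $E$ is contractible form a negligible class, since the mapping cone is then equivalent to $B$.

(β) If $\Sigma B$ ranges over a negligible class, so does $\Sigma E$. This follows from Lemma 1(a), applied to the cofibration sequence $\operatorname{Cone}(E\to B)\to\Sigma E\to\Sigma B$ and its suspensions.

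*Step 3.* By Step 1, the path fibrations, and (α), the class $\{K(Z,i)\}$ is negligible for each $i\geqslant2$. Fix $i$ and put $L=K(Z,i)$.

For $k\geqslant2$, filter $L^{\wedge k}=L\wedge L^{\wedge(k-1)}$ by the skeleta of the second factor. The $j$th quotient is a wedge of copies of $\Sigma^jL$. So $\{L^{\wedge k}\}$ is negligible by Lemma 2.

For a free abelian group $\Phi$ of any rank, $K(\Phi,i)$ is a weak product of copies of $L$. Filter it by the number of coordinates different from the base point. The zeroth stage is a point, and for $k\geqslant1$ the $k$th quotient is a wedge of copies of $L^{\wedge k}$. By Lemma 2, the class of all such $K(\Phi,i)$ is negligible.

Every abelian group $A$ has the form $\Phi/\Phi'$ with $\Phi,\Phi'$ free, and there is a fibration sequence
$$K(\Phi,i)\to K(A,i)\to K(\Phi',i+1).$$
By (β), the class of all $\Sigma K(A,i)$ is negligible for each fixed $i\geqslant2$.

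*Step 4.* A simply connected complex $F$ with $\pi_i(F)=0$ for $i>a$ has a Postnikov tower with fibres $K(\pi_i(F),i)$, $2\leqslant i\leqslant a$. By Step 3 and $a-2$ applications of (β), the class of all these $\Sigma F$ is negligible. Finally, apply (β) to the sequences $F\to P\to BG$, using Step 1 and the finiteness of $\mathcal G$. ∎

We now pass from fibrations to arbitrary maps of compact spaces. The unreduced mapping cone $\operatorname{Cone}(q)$ is based at its vertex. For a space $Y$ we write $\hat Y=\operatorname{Cone}(Y\to\text{point})$, the unreduced suspension.

**LEMMA 4.** *For each $m$ there are $m'$ and $N$ such that $\operatorname{Cone}(q)$ is $(m',m)$-null for every map $q:\Gamma\to B$ of compact spaces whose fibres all belong to $\mathcal Y_N$.*

*Proof.* Put $d=d_m$. By Lemma 3, choose
$$m=m_{d+1}\leqslant m_d\leqslant\cdots\leqslant m_0=m'$$
so that $\Sigma^{j+1}P$ is $(m_j,m_{j+1})$-null for every model $P$ and $0\leqslant j\leqslant d$. Let $N=\max_jd_{m_j}$.

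If $Y\in\mathcal Y_N$ has model $P$, then by Lemma 1(c) every pointed map $\Sigma^j\hat Y\to X_{m_j}$ factors, up to homotopy, through $\Sigma^j\hat P\simeq\Sigma^{j+1}P$. Hence

$$\Sigma^j\hat Y\ \text{ is }(m_j,m_{j+1})\text{-null}\qquad(Y\in\mathcal Y_N,\ 0\leqslant j\leqslant d).\tag{4}$$

For closed $D\subset B$, let $Q(D)$ be the mapping cone of $q^{-1}(D)\to D$. It is a closed subspace of $Q(B)=\operatorname{Cone}(q)$, and $Q(\emptyset)$ is the vertex.

By a *cover* we mean a finite indexed family $\mathcal D=(D_\alpha)$ of closed sets whose interiors cover $B$. Let $\Delta$ be the simplex spanned by the indices, and put $D_\sigma=\bigcap_{\alpha\in\sigma}D_\alpha$ for each face $\sigma$. Writing $+$ for a disjoint base point, define the compact spaces

$$T^j(\mathcal D)=\bigcup_{\dim\sigma\leqslant j}|\sigma|_+\wedge Q(D_\sigma)\ \subset\ \Delta_+\wedge Q(B),\qquad T^{-1}(\mathcal D)=*.$$

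They project to $Q(B)$, and

$$T^j(\mathcal D)/T^{j-1}(\mathcal D)=\bigvee_{\dim\sigma=j}\Sigma^jQ(D_\sigma).\tag{5}$$

Let $h:Q(B)\to X_{m_0}$ be a pointed map. We claim that for $-1\leqslant j\leqslant d$ there is a cover $\mathcal D$ for which the composite

$$T^j(\mathcal D)\to Q(B)\xrightarrow{\,h\,}X_{m_0}\to X_{m_{j+1}}\tag{6}$$

is null-homotopic. This is trivial for $j=-1$.

Suppose that $\mathcal D$ works for $j-1$. By homotopy extension, the composite $T^j(\mathcal D)\to X_{m_j}$ factors up to homotopy through (5). Let
$$h_\sigma:\Sigma^jQ(D_\sigma)\to X_{m_j}$$
be the resulting maps. For $b\in D_\sigma$, the space $Q(\{b\})$ is the unreduced suspension of $q^{-1}(b)$. So by (4), the restriction of $h_\sigma$ to $\Sigma^jQ(\{b\})$ becomes null-homotopic in $X_{m_{j+1}}$. The same then holds on a neighbourhood of this subspace.

As $E$ runs over the closed neighbourhoods of $b$, the compact sets $\Sigma^jQ(D_\sigma\cap E)$ decrease to $\Sigma^jQ(\{b\})$. Hence each $b\in B$ has a closed neighbourhood $E_b$ such that, for every $j$-face $\sigma$,

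$$h_\sigma\text{ restricted to }\Sigma^jQ(D_\sigma\cap E_b)\text{ becomes null-homotopic in }X_{m_{j+1}}.\tag{7}$$

(If $b\notin D_\sigma$, take $E_b$ disjoint from $D_\sigma$.)

Choose finitely many $E_b$ whose interiors cover $B$, and let $\mathcal D'=(D_\alpha\cap E_b)$, indexed by the pairs $(\alpha,b)$. The simplicial map $\lambda(\alpha,b)=\alpha$ induces a map $T^j(\mathcal D')\to T^j(\mathcal D)$ that respects the filtrations and the projections to $Q(B)$.

Consider the induced map of the quotients (5), and the summand belonging to a $j$-face $\sigma'$ for $\mathcal D'$. If $\dim\lambda\sigma'<j$, this summand goes to the base point. Otherwise it goes into $\Sigma^jQ(D_{\lambda\sigma'}\cap E_b)$, where $b$ is any point occurring in $\sigma'$. By (7), the composite (6) for $\mathcal D'$ is null-homotopic. This proves the claim.

Take the cover $\mathcal D$ obtained for $j=d$. For $j>d$ the quotient (5) has no reduced cohomology in degrees at most $d$, so it is $(m,m)$-null. By homotopy extension and induction on $j$, the composite into $X_m$ is null-homotopic on the last stage $T$ of the finite filtration.

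Let $\beta:B\to\Delta$ be a partition of unity with $\beta_\alpha=0$ outside $D_\alpha$. Sending a point $c$ of the mapping cylinder that lies over $b\in B$ to $\beta(b)\wedge c$ defines a pointed section $Q(B)\to T$ of the projection. Therefore $h$ becomes null-homotopic in $X_m$. ∎

The next result takes the place of the Vietoris–Begle theorem.

**THEOREM 1.** *For each $n\geqslant2$ there is an integer $N=N(n,a,p,\mathcal G)$ with the following property. Let $q_2:\Gamma_2\to\Gamma_1$ and $q_1:\Gamma_1\to B$ be maps of compact spaces whose fibres all belong to $\mathcal Y_N$. If $g:B\to\mathbb S^n$ is nonzero on $H^n$, then $gq_1q_2$ is not null-homotopic.*

*Proof.* Apply Lemma 4 to $m=0$, obtaining $m'$ and $N'$. Apply it again to $m'$, obtaining $m''$ and $N''$. Put $N=\max(N',N'')$.

Glue $A'=\operatorname{Cone}(q_2)$ to the mapping cylinder of $q_1$ along $\Gamma_1$, and call the result $A$. Then $A/A'=\operatorname{Cone}(q_1)$, so $A$ is $(m'',0)$-null by Lemma 1(a).

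A null-homotopy of $gq_1q_2$ would extend $g$ from $B\subset A$ to a pointed map $A\to\mathbb S^n$. The composite $A\to\mathbb S^n\to X_{m''}\to X_0$ would be null-homotopic. Restricting it to $B$, we would get $g^*=0$ on $H^n$, a contradiction. ∎

From now on $N$ denotes the integer of Theorem 1. For $n=1$ we use the integer belonging to $n=2$.

**COROLLARY 1.** *Let $S$ be a nonempty compact convex set in $R^n$. Let $q_2:\Gamma_2\to\Gamma_1$ and $q_1:\Gamma_1\to S$ be maps of compact spaces with all fibres in $\mathcal Y_N$. Then for every map $f:\Gamma_2\to S$ there is a $z$ with $f(z)=q_1q_2(z)$.*

*Proof.* We may assume that $n\geqslant2$ and that $S$ lies in the open unit ball. Let $\rho:R^n\to S$ be a retraction, and write the points of $\mathbb S^n$ as $(x,s)\in R^n\times R$. Pull back $q_1$ and $q_2$ along $(x,s)\mapsto\rho(x)$. This exhibits the projection
$$q:\Gamma=\{(x,s,z)\in\mathbb S^n\times\Gamma_2:\rho(x)=q_1q_2(z)\}\to\mathbb S^n$$
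as a composite of two maps with fibres in $\mathcal Y_N$.

Suppose that there is no coincidence, and consider $x-tf(z)$ on $\Gamma\times[0,1]$. It is nonzero when $s=0$, since then $\|x\|=1$. It is also nonzero when $t=1$, since $x=f(z)\in S$ would give $q_1q_2(z)=\rho(x)=f(z)$. On these two compact sets its norm is at least some $\varepsilon\in(0,1)$.

Let $\kappa:R^n\to\mathbb S^n$ collapse $\{v:\|v\|\geqslant\varepsilon\}$ to the base point. Define $g(x,s)=\kappa(x)$ for $s\geqslant0$ and $g(x,s)=*$ for $s\leqslant0$. Then $g$ has degree $\pm1$. But the homotopy equal to $\kappa(x-tf(z))$ for $s\geqslant0$ and to $*$ for $s\leqslant0$ deforms $gq$ to a constant. This contradicts Theorem 1. ∎

## 3. A VARIATIONAL-LIKE INEQUALITY

Upper semicontinuity is understood in the sense of Berge [19]: the set $\{x:V(x)\subset O\}$ is open whenever $O$ is open. This is also the sense required by the compactness argument in [1]. A compact-valued upper semicontinuous multifunction on a compact set has a compact graph, which we denote by $\operatorname{Gr}V$.

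**THEOREM 2.** *Let $S$ be a nonempty compact convex set in $R^n$ and $C$ a Hausdorff space. Let $V$ be an upper semicontinuous multifunction from $S$ to $C$ with values in $\mathcal Y_N$. Let $K$ be a continuous multifunction from $S$ to $S$ with nonempty compact values, and let $\varphi:\operatorname{Gr}V\times S\to R$ be continuous. Assume that, for every $(x,y)\in\operatorname{Gr}V$,*

(i) *$\varphi(x,y,x)\geqslant0$,*

(ii) *the set $\Pi(x,y)$ of minimizers of $\varphi(x,y,\cdot)$ on $K(x)$ belongs to $\mathcal Y_N$.*

*Then there are $\bar x\in K(\bar x)$ and $\bar y\in V(\bar x)$ with*
$$\varphi(\bar x,\bar y,x)\geqslant0\qquad\text{for all }x\in K(\bar x).$$

*Proof.* Put $\Gamma_1=\operatorname{Gr}V$ and $\Gamma_2=\operatorname{Gr}\Pi$. The latter is compact by the maximum theorem [19]. The projections $\Gamma_2\to\Gamma_1\to S$ have fibres $\Pi(x,y)$ and $V(x)$.

Corollary 1, with $f(x,y,u)=u$, gives $(\bar x,\bar y)\in\operatorname{Gr}V$ with $\bar x\in\Pi(\bar x,\bar y)$. Thus $\bar x\in K(\bar x)$, and the minimum of $\varphi(\bar x,\bar y,\cdot)$ on $K(\bar x)$ is $\varphi(\bar x,\bar y,\bar x)\geqslant0$. ∎

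If $K(x)=S$ and $\varphi$ is quasiconvex in its last variable, then $\Pi(x,y)$ is convex. So Theorem 2 contains [1, Theorem 1]. For problem (1) it gives our main result.

**THEOREM 3.** *Let $S$, $C$, $V$ be as in Theorem 2, and let $M$ and $\eta$ be continuous. Assume that*

(i) *$\eta(x,x)=0$ on $S$,*

(ii) *for every $(x,y)\in\operatorname{Gr}V$, the function $u\mapsto\langle M(x,y),\eta(u,x)\rangle$ is quasiconvex on $S$ or, more generally, its set of minimizers on $S$ belongs to $\mathcal Y_N$.*

*Then (1) has a solution.*

*Proof.* Apply Theorem 2 with $K(x)=S$ and $\varphi(x,y,u)=\langle M(x,y),\eta(u,x)\rangle$. ∎

The same values of $V$ can be combined with semicontinuous functions that are diagonally quasiconvex in the sense of Zhou and Chen [20]. The reduction is Browder's partition of unity argument [21].

**THEOREM 4.** *Let $S$, $C$, $V$ be as in Theorem 2, and let $\varphi:\operatorname{Gr}V\times S\to R$. Assume that*

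(i) *$\varphi(\cdot,\cdot,u)$ is upper semicontinuous for every $u\in S$,*

(ii) *$x\notin\operatorname{conv}\{u\in S:\varphi(x,y,u)<0\}$ for every $(x,y)\in\operatorname{Gr}V$.*

*Then some $(\bar x,\bar y)\in\operatorname{Gr}V$ satisfies $\varphi(\bar x,\bar y,x)\geqslant0$ for all $x\in S$.*

*Proof.* Otherwise finitely many open sets $\{\varphi(\cdot,\cdot,u_i)<0\}$ cover $\operatorname{Gr}V$. Take a subordinate partition of unity $(\beta_i)$ and put $f=\sum\beta_iu_i$. Corollary 1, with $q_2$ the identity, gives $(x,y)\in\operatorname{Gr}V$ with $x=f(x,y)$. This contradicts (ii). ∎

The truncation argument of [1, Theorem 3] carries over to unbounded sets.

**THEOREM 5.** *Let $S$ be a closed convex set in $R^n$, let $V$ be upper semicontinuous with values in $\mathcal Y_N$, and let $M$ and $\eta$ be continuous. Assume that $\eta(x,x)=0$ on $S$ and that $\langle M(x,y),\eta(\cdot,x)\rangle$ is convex whenever $y\in V(x)$. Assume also that, for some $\bar u\in S$ and $r>\|\bar u\|$,*

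$$\langle M(x,y),\eta(\bar u,x)\rangle\leqslant0\qquad(x\in S,\ \|x\|=r,\ y\in V(x)).\tag{8}$$

*Then (1) has a solution.*

*Proof.* Theorem 3 gives a solution $(\bar x,\bar y)$ on $S_r=\{x\in S:\|x\|\leqslant r\}$. The convex function $\psi=\langle M(\bar x,\bar y),\eta(\cdot,\bar x)\rangle$ is nonnegative on $S_r$. It vanishes at a point of $S$ of norm less than $r$: at $\bar x$ if $\|\bar x\|<r$, and at $\bar u$, by (8), if $\|\bar x\|=r$. This point is a local minimizer of $\psi$ on $S$, hence a global one. So $\psi\geqslant0$ on $S$. ∎

## 4. GENERALIZED COMPLEMENTARITY PROBLEM

Specializing to a cone, we obtain an extension of [1, Theorem 6].

**THEOREM 6.** *Let $S$ be a closed convex cone in $R^n$, let $M$ be continuous, and let $V$ be upper semicontinuous with values in $\mathcal Y_N$. Assume that, for some $\bar u\in S$ and $r>\|\bar u\|$,*
$$\langle M(x,y),\bar u-x\rangle\leqslant0\qquad(x\in S,\ \|x\|=r,\ y\in V(x)).$$
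*Then (2) has a solution.*

*Proof.* Theorem 5, with $\eta(u,x)=u-x$, gives $\bar x\in S$ and $\bar y\in V(\bar x)$ with $\langle M(\bar x,\bar y),u-\bar x\rangle\geqslant0$ for all $u\in S$. Taking $u=\bar x+v$ with $v\in S$ gives $M(\bar x,\bar y)\in S^*$. Taking $u=0$ then gives $\langle M(\bar x,\bar y),\bar x\rangle=0$. ∎

## 5. APPLICATIONS

We first list some members of $\mathcal Y_N$. Different kinds may occur as values of the same multifunction.

**THEOREM 7.** *For every $k\geqslant0$, the class $\mathcal Y_k$ contains*

(a) *every nonempty compact space $Y$ with $\tilde H^i(Y)=0$ for $i\leqslant k$;*

(b) *every compact connected polyhedron $Y$ such that $\pi_1(Y)$ is isomorphic to a finite group in $\mathcal G$ and $\pi_i(Y)$ is finite of order prime to $p$ for $a<i\leqslant k$;*

(c) *the real, complex or quaternionic Grassmannian of $r$-planes in $s$-space, provided that $s>k+r$ and that $\mathcal G$ contains $O(r)$, $U(r)$ or $Sp(r)$, respectively.*

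*Proof.* (a) Take a point as model.

(b) The $a$th Postnikov section $P$ of $Y$ is a model, by means of the map $P\to B\pi_1(Y)$. The homotopy fibre of $Y\to P$ is simply connected, and its homotopy groups in degrees at most $k$ are finite of order prime to $p$. By Serre's form of the Hurewicz theorem, its reduced mod $p$ cohomology vanishes in these degrees. The Serre spectral sequence gives $H^i(P)\cong H^i(Y)$ for $i\leqslant k$.

(c) Take $P=BG$. The homotopy fibre of the classifying map of the tautological bundle is a Stiefel manifold, which is $(s-r-1)$-connected. ∎

The statement in the Introduction follows from Theorems 3 and 7 by taking $p=2$ and letting $\mathcal G$ consist of one group of each isomorphism type of order at most $a$.

Let $L$ be any simply connected finite simplicial complex of dimension at most $a$. Simply connected finite complexes have finitely generated homotopy groups. We can therefore kill $\pi_{a+1},\dots,\pi_N$ in turn by attaching finitely many cells of dimensions $a+2,\dots,N+1$. With simplicial attaching maps this gives a polyhedron $Y\supset L$ that satisfies (3). So the low-dimensional topology of a simply connected permitted value is unrestricted.

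**EXAMPLE 1.** Let $a\geqslant n\geqslant3$. Construct $Y$ in this way from $L=\mathbb S^{n-1}$, and embed it in a Euclidean space $C$. On the unit ball $S$ of $R^n$ put
$$V(0)=Y,\qquad V(x)=\{x/\|x\|\}\subset L\quad(x\neq0).$$
This multifunction is upper semicontinuous, and Theorems 2–4 apply to it.

Let $q:\operatorname{Gr}V\to S$ be the projection. The pair $(\operatorname{Gr}V,q^{-1}(\partial S))$ is homotopy equivalent to $(Y,L)$, which has no relative $n$-cells. Hence $q^*$ is zero on $H^n(S,\partial S;A)$ for every coefficient group $A$.

It follows that no proper surjection onto $S$ with acyclic fibres factors through $q$. Thus $V$ has no upper semicontinuous selection with compact acyclic values, and it is not admissible in the sense of [8]. It is not approachable, because a close continuous approximation would contract $L$ in $Y$. It also fails Connelly's condition [10], which allows no value to have cohomology in degree $n-1$.

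**EXAMPLE 2.** For $0\leqslant j<n$, let $S$ be the unit ball of $R^{j+1}\subset R^n$. Put
$$V(0)=\mathbb S^j,\qquad V(x)=\{x/\|x\|\}\quad(x\neq0),$$
and let $M(x,y)=y$, $\eta(u,x)=u-x$. For $y\in V(x)$ and $u=-y$ we have $\langle y,u-x\rangle=-1-\|x\|<0$. So (1) has no solution.

The case $j=0$ shows that connectedness cannot be dropped. The case $j=1$ shows that the condition on $\pi_1$ in (3) cannot be dropped, even if all higher groups vanish. For $n\geqslant3$ we have $\mathbb S^{n-1}\in\mathcal Y_{n-2}$ and $\mathbb S^2\in\mathcal Y_a$, so necessarily $N\geqslant\max(n-1,a+1)$.

Finally, call a set $D$ of nonnegative integers *sufficient in $R^n$* if the theorem of Parida and Sen holds in $R^n$ when convexity of the values is replaced by the following condition: every $V(x)$ is a nonempty compact polyhedron in the Euclidean space $C$, and $\pi_i(V(x))$ is trivial for all $i\in D$ and all base points.

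**THEOREM 8.** (a) *For $n\geqslant2$, a set $D$ with finite complement has a finite subset that is sufficient in $R^n$ if and only if $0,1\in D$.*

(b) *An arbitrary set $D$ is sufficient in $R^3$ if and only if it contains $0$, $1$ and at least one other integer.*

*Proof.* Necessity in both parts follows from Example 2. Sufficiency in (a) follows from Theorems 3 and 7, with $a\geqslant2$ chosen so that $D$ contains all integers greater than $a$.

For (b), let the values be simply connected with $\pi_i=0$ for one fixed $i\geqslant2$. By the proof of Theorem 4, it suffices to show that every continuous $f:\operatorname{Gr}V\to S$ has a point with $f(x,y)=x$. Suppose that some $f$ has none.

Choose a cube $B$ with $S$ in its interior and a retraction $\rho:B\to S$. Put $V'=V\circ\rho$, and extend $(x,y)\mapsto f(\rho(x),y)$ from $\operatorname{Gr}V'$ to a continuous map $f':B\times C\to S$. Then
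$$g(x,y)=\frac{x-f'(x,y)}{\|x-f'(x,y)\|}\in\mathbb S^2$$
is defined on an open neighbourhood $O$ of $\operatorname{Gr}V'$.

For each $x\in B$ choose an open set $W_x$ that deformation retracts onto $V'(x)$, and a convex relatively open neighbourhood $U_x$ of $x$, such that
$$U_x\times W_x\subset O,\qquad V'(U_x)\subset W_x.$$
Triangulate $B$ so that each tetrahedron $\tau$ lies in some $U_{x(\tau)}$.

We use the following case of the graph approximation theorem [22]. If an upper semicontinuous multifunction on a compact polyhedron of dimension at most two has simply connected compact polyhedra in a Euclidean space as values, then every neighbourhood of its graph contains the graph of a continuous map. This gives a continuous map $w$ on the 2-skeleton of $B$ with $w(\partial\tau)\subset W_{x(\tau)}$ for every $\tau$.

Since $f'$ takes its values in the interior of $B$, the map $z\mapsto g(z,w(z))$ has degree one on $\partial B$. This degree is the sum of its degrees on the spheres $\partial\tau$.

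The group $\pi_i(\mathbb S^2)$ is nonzero for every $i\geqslant2$ [23]. Choose a prime $\ell$ with $\pi_i(\mathbb S^2)\otimes Z_{(\ell)}\neq0$. On some $\partial\tau$ the degree is prime to $\ell$, so the map $\partial\tau\to\mathbb S^2$ induces an isomorphism on $\pi_i\otimes Z_{(\ell)}$. But this map factors through $U_{x(\tau)}\times W_{x(\tau)}\simeq V'(x(\tau))$, whose $i$th homotopy group is zero. This contradiction proves (b). ∎
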